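\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\begin{frontmatter}
\title{Invariances of log-concave random field paths under measurable
operators, with applications in Bayesian regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when the covariance kernel of a non-Gaussian random field decides
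whether its paths are fixed by an operator. For centred log-concave
fields, it does so for every measurable linear operator defined on the
paths and on the reproducing kernel Hilbert space, provided that the image
field is centred. This proviso is automatic for symmetric fields. No
continuity, closedness or moment condition is put on the operator. We then
treat nonlinear operators. For analytic ones, invariance with positive
probability implies almost sure invariance of a whole coset of the Hilbert
space. For polynomial ones, invariance is equivalent to a deterministic
identity on that space. The Cameron--Martin theorem fails for log-concave
fields. We replace it by a coupling built from optimal transport and the
recently proved Kannan--Lov\'asz--Simonovits inequality.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Symmetry, additivity and differential equations can all be written as
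$f=T(f)$ for some operator $T$. When an unknown function is modelled by a
centred random field $Z$, one would like to read on the covariance kernel
$k$ whether the paths of $Z$ satisfy such a constraint. Ginsbourger,
Roustant and Durrande \cite{grd13} (see also \cite{grd16}) established the
equivalence
\begin{equation}
\label{eq:equiv}
Z=T(Z)\ \text{up to a modification}
\ \Longleftrightarrow\
T(k(\cdot,x'))=k(\cdot,x')\ \text{for all }x'
\end{equation}
for second-order fields and finite linear combinations of composition
operators \cite[Prop.~3]{grd13}. For Gaussian fields and more general
linear $T$, they \emph{assume} that every $T(Z)_x$ lies in the closed
linear span $\LL(Z)$ of the field. They obtain \eqref{eq:equiv} with $T$
replaced, on the right, by an auxiliary operator $\mathcal T$ on the
reproducing kernel Hilbert space (RKHS) $\HH$ \cite[Props.~6--7]{grd13}.
To use this result, one still has to check the assumption and to identify
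$\mathcal T$ with the restriction of $T$ to $\HH$.

\medskip

For Gaussian laws, both points follow from the theory of measurable linear
functionals, which also has a polynomial counterpart
\cite[Sections~2.10 and~5.10]{bog98}. For other laws, the results we know
of restrict the operator. Henderson, Noble and Roustant \cite{hnr23} prove
the analogue of \eqref{eq:equiv} for linear differential equations in the
sense of distributions, when the standard deviation is locally integrable.
Matsumoto and Sullivan \cite{ms24} compute the covariance of $T(Z)$ for
closed operators, under Bochner moment conditions on $Z$ and $T(Z)$. Some
restriction is unavoidable: for general laws and operators, both
implications in \eqref{eq:equiv} fail (Example~\ref{ex:step}).

\medskip

Here we allow all measurable operators and ask the field to be
\emph{log-concave}. This class contains the Gaussian fields, series with
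independent uniform or Laplace coefficients such as Besov priors
\cite{lss09}, and many fields with dependent coefficients. Borell
\cite{bor74} proved a zero-one law for subgroups in this class. Moment
bounds are known for polynomials and their limits \cite{cw01,ak15,bog16}.
We know of no earlier result identifying merely measurable linear or
polynomial functionals with such limits for general log-concave laws. The
Gaussian proofs rest on quasi-invariance under shifts, whereas a
log-concave law can be singular to all of its nonzero shifts
\cite[Section~4]{agss26}.

Let $Z$ be centred and log-concave, and let $T$ be a measurable operator
whose domain contains the paths and is stable under adding elements of
$\HH$. Our main results are the following.
\begin{itemize}
\item If $T$ is linear, then $T(Z)_x-\E T(Z)_x$ always lies in $\LL(Z)$,
and $\mathcal T$ is always the restriction of $T$. Hence \eqref{eq:equiv}
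holds whenever $T(Z)$ is centred, and in particular whenever $Z$ is
symmetric (Proposition~\ref{prop:linear}).
\item If $T$ is analytic along $\HH$, then $T(Z)_x=Z_x$ has probability $0$
or $1$, and in the second case the identity extends to all of $Z+\HH$. If
$T$ is polynomial along $\HH$, invariance is equivalent to
$\E\,T(Z+h)=h$ on the span of the $k(\cdot,x')$
(Proposition~\ref{prop:nonlinear}).
\end{itemize}

The one deep result that we import is the Kannan--Lov\'asz--Simonovits
(KLS) inequality, proved in 2026 \cite{bkl26,sz26,bk26}. We also borrow an
idea from Ambrosio, Gennaioli, Savar\'e and Shaposhnikov \cite{agss26}, who
use transport segments as tangent directions of a log-concave measure.
Their directions are controlled in the norm of an ambient Banach space.
Our operators have no continuity in such a norm, so we need segments that
lie in $\HH$ and are controlled in its norm.

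\medskip

Section~\ref{sec:linear} constructs the coupling and settles the linear
case. Section~\ref{sec:nonlinear} deals with nonlinear operators.
Consequences for regression are drawn in Section~\ref{sec:reg}, and
Section~\ref{sec:concl} lists what remains open.

\section{Invariance under measurable linear operators}
\label{sec:linear}

\subsection{Motivations}

A measurable linear operator need not commute with expectations. The next
example adapts Choquet's affine Borel function that violates the
barycentric formula \cite{phe01}.

\begin{example}
\label{ex:step}
Let $\EE$ be the space of right-continuous functions of bounded variation
on $[0,1]$, and let
\[
T_{ac}(f)(x)=f(0)+\int_0^x f'(u)\dd u .
\]
This linear operator fixes exactly the absolutely continuous functions.
Equip $\EE$ with the $\sigma$-field generated by the evaluations. Then
$(f,u)\mapsto f(u)$ is jointly measurable, and $f'$ is a limit of
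difference quotients almost everywhere, so $f\mapsto T_{ac}(f)(x)$ is
measurable.

Let $Z_x=\varepsilon\mathbf 1_{\{U\le x\}}$, with $U$ uniform on $(0,1)$
and $\varepsilon$ an independent fair sign. This field is bounded and
symmetric, $k(x,x')=\min(x,x')$, and $\HH\subset\EE$. The operator
$T_{ac}$ fixes all of $\HH$, yet $T_{ac}(Z)=0$. The operator
$\mathrm{Id}-T_{ac}$ fixes every path, yet it vanishes on $\HH$.
\end{example}

We shall see that neither phenomenon occurs for a symmetric log-concave
field.

\subsection{Log-concave fields and measurable operators}
\label{subsec:coord}

\begin{definition}
Let $D$ be any set. A field $(Z_x)_{x\in D}$ is \emph{log-concave} if each
vector $(Z_{x_1},\dots,Z_{x_n})$ has a log-concave density on some affine
subspace of $\R^n$, possibly reduced to a point.
\end{definition}

Such laws have moments of all orders, and they are stable under linear
images and products \cite{bor74}. From now on, $Z$ is centred and
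log-concave, with kernel $k$ and RKHS $\HH$. We write $\LL(Z)$ for the
closed span of the $Z_x$ in $L^2(\PP)$, and $\Psi:\HH\to\LL(Z)$ for the
Lo\`eve isometry. Thus $\Psi(k(\cdot,x))=Z_x$ and $h(x)=\E[\Psi(h)Z_x]$.

\begin{definition}
\label{def:domain}
A \emph{path domain} is a set $\EE\subset\R^D$ that contains the paths of
$Z$ and satisfies $\EE+\HH=\EE$. It carries the $\sigma$-field generated by
the evaluations. An operator $T:\EE\to\R^D$ is \emph{measurable} if
$f\mapsto T(f)(x)$ is measurable for each $x\in D$.
\end{definition}

The set $\EE$ itself need not be measurable, and it has no topology. As
usual, $Z=T(Z)$ \emph{up to a modification} means that
$\PP(T(Z)_x=Z_x)=1$ for every $x$.

\begin{remark}
\label{rk:domain}
For a vector space $\EE$, the condition $\EE+\HH=\EE$ means
$\HH\subset\EE$. It is automatic in the usual function spaces. Indeed, let
$N=\sup_n|\lambda_n|$, where the $\lambda_n$ are finite combinations of
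evaluations. If $N(Z)<\infty$ almost surely, then $\E N(Z)^2<\infty$
\cite{bor74}, and so $N(h)\le\|h\|_\HH(\E N(Z)^2)^{1/2}$. Together with
dominated convergence in $h(x)=\E[\Psi(h)Z_x]$, this covers continuous or
H\"older functions on a compact metric space, as well as the space of
Example~\ref{ex:step}.
\end{remark}

The proofs are carried out in coordinates. Let $F:\EE\to\R$ be measurable.
There are a countable set $D_0\subset D$ and a Borel function $G$ on
$\R^{D_0}$ such that $F(f)=G(f|_{D_0})$. Apply the Gram--Schmidt procedure
to $(Z_x)_{x\in D_0}$, skipping the redundant variables. This gives an
orthonormal family $\xi=(\xi_i)_{i\in I}$, with $I$ at most countable, of
finite combinations of the $Z_x$. Let $\mu$ be its law on $\R^I$. The
finite-dimensional marginals of $\mu$ are log-concave and
\emph{isotropic}, that is, centred with identity covariance. (If $I$ is
empty, all that follows is trivial.)

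Put $e_i=\Psi^{-1}(\xi_i)$, a finite combination of the $k(\cdot,x)$. For
$x\in D_0$, only finitely many $e_i(x)=\E[\xi_iZ_x]$ are nonzero. Hence
$(Jy)(x)=\sum_iy_ie_i(x)$ defines a continuous linear map
$J:\R^I\to\R^{D_0}$. We have $Z|_{D_0}=J\xi$ almost surely, and
$h|_{D_0}=J\hat h$ for $h\in\HH$, where
$\hat h=(\langle h,e_i\rangle_\HH)_i\in\ell^2$. Each $v\in\ell^2$ equals
$\hat h$ for $h=\sum_iv_ie_i$. Setting
\[
\varphi=G\circ J,\qquad
S=\{y\in\R^I:\ Jy=f|_{D_0}\text{ for some }f\in\EE\},
\]
we obtain a Borel function $\varphi$ such that
\begin{equation}
\label{eq:transfer}
F(f+h)=\varphi(y+\hat h)\qquad(f\in\EE,\ f|_{D_0}=Jy,\ h\in\HH).
\end{equation}
Moreover, $S+\ell^2=S$ and $\xi\in S$ almost surely. If $\EE$ is a vector
space and $F$ is linear, then $S$ is a vector space on which $\varphi$ is
linear.

Below, $\mu$ may be any law on $\R^I$ with isotropic log-concave
marginals. A set $S\subset\R^I$ is called \emph{admissible} if
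$S+\ell^2=S$ and $S$ meets every Borel set of positive measure. The set
just constructed is admissible. A Borel set disjoint from an admissible
set $S$ is null. If $B$ is a Borel set of full measure, any
$\ell^2$-invariant set containing $S\cap B$ is again admissible. We write
$\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $(\delta_i)$ for the norm,
scalar product and canonical basis of $\ell^2$.

\subsection{A detour through optimal transport}

Let $W_2$ be the quadratic Wasserstein distance and $\Ent(\cdot|\cdot)$ the
relative entropy. We use three known results on an isotropic log-concave
law $\gamma$ on $\R^n$.
\begin{itemize}
\item[(K)] \emph{KLS inequality} \cite[Theorem~1.1]{bkl26}. There is a
universal constant $C$ such that
$\var_\gamma(g)\le C\int|\nabla g|^2\dd\gamma$ for all locally Lipschitz
$g\in L^2(\gamma)$.
\item[(W)] For every probability density $\rho$ with respect to $\gamma$,
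we have $W_2(\rho\gamma,\gamma)^2\le4C\int(\rho-1)^2\dd\gamma$. This is the
bound $W_2(\gamma,\nu)\le2\|\gamma-\nu\|_{\dot H^{-1}(\gamma)}$ of
\cite[Theorem~1]{pey18}, combined with (K) and the Cauchy--Schwarz
inequality.
\item[(G)] \emph{Convexity along generalized geodesics}
\cite[Props.~9.3.2 and~9.3.9, Section~9.4]{ags08}, extending \cite{mcc97}.
Let $R_0,R_1\in L^2(\gamma;\R^n)$ be gradients of convex functions, and let
$\nu_s$ be the image of $\gamma$ by $(1-s)R_0+sR_1$. Then, for
$s\in[0,1]$,
\[
\Ent(\nu_s|\gamma)\le(1-s)\Ent(\nu_0|\gamma)+s\Ent(\nu_1|\gamma).
\]
\end{itemize}

\begin{proposition}
\label{prop:coupling}
Let $A_1,A_2\subset\R^I$ be Borel sets of positive measure. There is a
random triple $(X,Y_1,Y_2)$ with $X\sim\mu$ and
$Y_j\sim\mu(\cdot\,|A_j)$ such that:
\begin{itemize}
\item[(a)] $\E\|Y_j-X\|^2\le4C/\mu(A_j)$ for $j=1,2$;
\item[(b)] for $s_1,s_2\ge0$ with $s_1+s_2\le1$, the law $\nu$ of
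$(1-s_1-s_2)X+s_1Y_1+s_2Y_2$ satisfies
\[
\Ent(\nu|\mu)\le s_1\log\frac1{\mu(A_1)}+s_2\log\frac1{\mu(A_2)}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Enumerate $I$, and let $\mu_n$ and $\nu_{j,n}$ be the marginals of $\mu$
and $\mu(\cdot\,|A_j)$ on the first $n$ coordinates. The density $\rho$ of
$\nu_{j,n}$ with respect to $\mu_n$ is at most $1/\mu(A_j)$. Therefore
$\int(\rho-1)^2\dd\mu_n\le1/\mu(A_j)$ and
$\Ent(\nu_{j,n}|\mu_n)\le\log(1/\mu(A_j))$.

By Brenier's theorem, the optimal map $R_j$ from $\mu_n$ to $\nu_{j,n}$ is
the gradient of a convex function. Let $\pi_n$ be the image of $\mu_n$ by
$(\mathrm{Id},R_1,R_2)$. It satisfies (a) by (W). It also satisfies (b),
relative to $\mu_n$. Indeed, for $s=s_1+s_2>0$, apply (G) first to $R_1$
and $R_2$, and then to $\mathrm{Id}$ and $(s_1R_1+s_2R_2)/s$, which is
again the gradient of a convex function. This ends the proof for finite
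$I$.

For infinite $I$, view $\pi_n$ as a law on $(\R^I)^3$ by padding with
zeros. The law of each real coordinate is eventually constant in $n$, so
$(\pi_n)$ is tight. Let $(X,Y_1,Y_2)$ be distributed as a subsequential
weak limit. Its three marginals are the required ones, and (a) holds
because $\|\cdot\|^2$ is lower semicontinuous on $\R^I$. Relative entropy
decreases under projection and is weakly lower semicontinuous. So the
bound in (b) holds for the marginals of $\nu$ and $\mu$ on the first $r$
coordinates, for each $r$. Finally, $\Ent(\nu|\mu)$ is the supremum of
these marginal entropies.
\end{proof}

We realise the triple on $(\R^I)^3$. Given an admissible set $S$, call an
outcome \emph{regular} if $X\in S$ and $Y_1,Y_2\in X+\ell^2$. Then
\begin{equation}
\label{eq:regular}
\text{every Borel event of positive probability contains a regular outcome.}
\end{equation}
Indeed, by (a), the event contains a compact set of positive probability
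on which $Y_1-X$ and $Y_2-X$ lie in $\ell^2$. The projection of this set
on the first factor is compact and has positive $\mu$-measure, so it meets
$S$.

\begin{corollary}
\label{cor:01}
Let $S$ be admissible, and let $\varphi$ be a Borel function such that
$\varphi(y+v)=\varphi(y)$ for all $y\in S$ and $v\in\ell^2$. Then $\varphi$
is $\mu$-almost everywhere constant. Consequently, a measurable path
property that is unaffected by adding elements of $\HH$ has probability
$0$ or $1$.
\end{corollary}

\begin{proof}
Otherwise, for some $t$, both $A_1=\{\varphi\le t\}$ and
$A_2=\{\varphi>t\}$ have positive measure. By \eqref{eq:regular} there is a
regular outcome with $Y_1\in A_1$ and $Y_2\in A_2$. But then
$\varphi(Y_1)=\varphi(X)=\varphi(Y_2)$, a contradiction. The last claim
follows from \eqref{eq:transfer}.
\end{proof}

\subsection{Invariance of paths and invariance of the kernel}

\begin{proposition}[Main result, linear case]
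\label{prop:linear}
Let $Z$ be a centred log-concave field. Let $\EE$ be a vector space
containing its paths and $\HH$, and let $T:\EE\to\R^D$ be linear and
measurable. For $x\in D$, put $r_x(x')=T(k(\cdot,x'))(x)$. Then $r_x\in\HH$,
the variable $T(Z)_x$ is square-integrable, and, with $b(x)=\E T(Z)_x$,
\begin{equation}
\label{eq:repr}
T(Z)_x=b(x)+\Psi(r_x)\ \text{a.s.},\qquad
T(h)(x)=\langle r_x,h\rangle_\HH\quad(h\in\HH).
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $Z=T(Z)$ up to a modification;
\item[(ii)] $b=0$ and $T(k(\cdot,x'))=k(\cdot,x')$ for all $x'\in D$;
\item[(iii)] $b=0$ and $T(h)=h$ for all $h\in\HH$.
\end{itemize}
If $Z$ and $-Z$ have the same law, then $b=0$ for every such $T$.
\end{proposition}

\begin{proof}
Fix $x$, and take $\varphi$ and $S$ as in Section~\ref{subsec:coord} for
$F(f)=T(f)(x)$. The restriction of $\varphi$ to $\ell^2$ is a Borel linear
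functional, hence continuous by Banach's theorem. So the numbers
$a_i=\varphi(\delta_i)$ are square-summable, and
$\varphi(v)=\langle a,v\rangle$ on $\ell^2$.

The series $\sum_ia_iy_i$ converges in $L^2(\mu)$. Choose a subsequence of
its partial sums that converges almost everywhere. Let $S'$ be the set
where this subsequence converges, and let $\Lambda$ be its limit, extended
by $0$. Then $S'$ is a Borel vector space of full measure containing
$\ell^2$. The map $\Lambda$ is linear on $S'$ and agrees with $\varphi$ on
$\ell^2$. Thus $\varphi-\Lambda$ is constant on each coset of $\ell^2$ in
the admissible set $S\cap S'$. By Corollary~\ref{cor:01}, there is a
constant $\beta$ such that
\begin{equation}
\label{eq:coordlin}
\varphi(y)=\beta+\sum_i\varphi(\delta_i)\,y_i\quad\text{in }L^2(\mu).
\end{equation}

Let $r=\sum_ia_ie_i\in\HH$. By \eqref{eq:transfer} and
\eqref{eq:coordlin}, $T(Z)_x=\beta+\Psi(r)$ almost surely, and
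$T(h)(x)=\langle a,\hat h\rangle=\langle r,h\rangle_\HH$. Taking
expectations gives $\beta=b(x)$, and taking $h=k(\cdot,x')$ gives $r=r_x$.
This proves \eqref{eq:repr}. It follows that
\[
\E\big[(T(Z)_x-Z_x)^2\big]=b(x)^2+\|r_x-k(\cdot,x)\|_\HH^2 .
\]
Each of (i), (ii) and (iii) says that the right-hand side vanishes for all
$x$. Finally, if $Z$ and $-Z$ have the same law, so do $T(Z)_x$ and
$T(-Z)_x=-T(Z)_x$, whence $b(x)=0$.
\end{proof}

\begin{remark}
By \eqref{eq:repr}, $\cov(T(Z)_x,\Psi(h))=T(h)(x)$. The left-hand side is
the formula that defines $\mathcal T(h)(x)$ in \cite[Prop.~6]{grd13}, so
$\mathcal T=T|_\HH$. That $T(Z)$ is centred is a standing assumption of
\cite[Section~3]{grd13}. Under it, the hypothesis $T(Z)_x\in\LL(Z)$ made
there is now a conclusion. We also get
$\cov(T(Z)_x,T(Z)_{x'})=T(r_{x'})(x)$. In words, the kernel of $T(Z)$ is
obtained by applying $T$ to both arguments of $k$, as in \cite{ms24}, but
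without closedness or moment assumptions.
\end{remark}

\begin{example}
Let $Z$ be a symmetric log-concave process with right-continuous paths of
bounded variation on $[0,1]$. By Remark~\ref{rk:domain},
Proposition~\ref{prop:linear} applies to $T_{ac}$. Right-continuous
modifications of each other are indistinguishable. Hence the paths of $Z$
are almost surely absolutely continuous if and only if every $k(\cdot,x')$
is. Using $\mathrm{Id}-T_{ac}$ instead, almost all paths are singular
functions vanishing at $0$ if and only if every $k(\cdot,x')$ is such a
function. Both statements are false for the field of
Example~\ref{ex:step}.
\end{example}

\section{Extension to nonlinear operators. The analytic and polynomial
cases}
\label{sec:nonlinear}

We now drop linearity. Regularity is required only in the directions of
$\HH$.

\begin{definition}
Let $\EE$ be a path domain. A function $F:\EE\to\R$ is \emph{analytic
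along $\HH$} if, for each $f\in\EE$, the map $h\mapsto F(f+h)$ is
infinitely Fr\'echet differentiable on $\HH$ and real analytic on every
line. It is \emph{polynomial along $\HH$} if, for some $d$, all these maps
are continuous polynomials of degree at most $d$. An operator $T$ has one
of these properties if each $f\mapsto T(f)(x)$ has it.
\end{definition}

We use the same words for a function on an admissible set, with $\ell^2$
in place of $\HH$. By \eqref{eq:transfer}, both properties pass from $F$
to $\varphi$.

\subsection{Segments in sets of positive measure}

A Gaussian set of positive measure meets some line of any prescribed
direction $u\in\ell^2$ in a set of positive length. The next proposition
is a weaker substitute for this fact. What matters is that $c$ does not
depend on $A$.

\begin{proposition}
\label{prop:segment}
Let $S$ be admissible and let $u\in\ell^2$ be a unit vector. There is
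$c>0$ with the following property. For every Borel set $A$ of positive
measure, there are $y\in S$ and $v\in\ell^2$ such that
$\langle u,v\rangle>c\|v\|$ and $\{s\in[0,1]:y+sv\in A\}$ has positive
Lebesgue measure.
\end{proposition}

\begin{proof}
Let $U$ be a Borel version of the $L^2(\mu)$ sum $\sum_iu_iy_i$. It is
centred with variance $1$, so $A_1=\{U>0\}$ has positive measure. Set
\[
a=\frac1{\mu(A_1)}\int_{A_1}U\dd\mu>0,\qquad
M=\Big(\frac{4C}{\mu(A_1)}\Big)^{1/2},\qquad c=\frac a{2M}.
\]
Given $A$, apply Proposition~\ref{prop:coupling} with $A_2=A$, and put
$V=Y_1-X$. The series defining $U$ also converges in $L^2$ for the law of
$Y_1$, so $\langle u,V\rangle=U(Y_1)-U(X)$ almost surely. Let
$\Gamma=\{\langle u,V\rangle>c\|V\|\}$. Since $\E\|V\|^2\le M^2$,
\[
a=\E\langle u,V\rangle\le c\,\E\|V\|+\E[\|V\|\mathbf 1_\Gamma]
\le\frac a2+M\,\PP(\Gamma)^{1/2}.
\]
Hence $\PP(\Gamma)\ge c^2$.

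We now shrink the segment $[X,Y_1]$ towards the point $Y_2\in A$, which
preserves its direction. For $\varepsilon\in(0,1)$ and $s\in[0,1]$, let
\[
P_{\varepsilon,s}=(1-\varepsilon)Y_2+\varepsilon(X+sV).
\]
This is a convex combination of $X$, $Y_1$ and $Y_2$. Its law $\nu$
therefore satisfies $\Ent(\nu|\mu)\le L$, where
$L=-\log\mu(A_1)-\log\mu(A)$.

Let $\eta\in(0,1)$, and choose an open set $O\supset A$ of $\R^I$ with
$\mu(O\setminus A)\le\eta$. The standard inequality
$\nu(N)\log(1/\mu(N))\le\Ent(\nu|\mu)+\log2$, applied to $N=O\setminus A$,
gives
\[
\PP(P_{\varepsilon,s}\notin A)\le\PP(P_{\varepsilon,s}\notin O)
+\frac{L+\log2}{\log(1/\eta)}.
\]
As $\varepsilon\to0$, $P_{\varepsilon,s}$ tends in $\R^I$ to $Y_2$, which
lies in $O$ almost surely. So the first term tends to $0$. Since $\eta$ is
arbitrary, $\PP(P_{\varepsilon,s}\notin A)\to0$ for each $s$.

By dominated convergence, we can fix $\varepsilon$ such that
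$\int_0^1\PP(P_{\varepsilon,s}\notin A)\dd s<c^2$. By Fubini's theorem, the
event that $P_{\varepsilon,s}\notin A$ for almost every $s$ has
probability less than $c^2$. Its complement therefore meets $\Gamma$ in an
event of positive probability. Pick a regular outcome in this event, and
take $y=(1-\varepsilon)Y_2+\varepsilon X$ and $v=\varepsilon V$. Then
$y\in X+\ell^2\subset S$ and $y+sv=P_{\varepsilon,s}$.
\end{proof}

\subsection{Zeros of analytic functions and means of polynomials}

\begin{proposition}
\label{prop:zeros}
Let $\varphi$ be a Borel function, analytic along $\ell^2$ on an
admissible set $S$. If $\mu(\varphi=0)>0$, there is a Borel set $B$ of
full measure such that $\varphi$ vanishes on $y+\ell^2$ for every
$y\in S\cap B$.
\end{proposition}

\begin{proof}
Define $\partial_i\varphi(y)=\lim_nn(\varphi(y+\delta_i/n)-\varphi(y))$
where this limit exists in $\R$, and $\partial_i\varphi(y)=0$ elsewhere.
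These functions are Borel. On $S$, the sequence $g=(\partial_i\varphi)_i$
is the gradient of $\varphi$ along $\ell^2$. In particular, the Borel set
$\{g\notin\ell^2\}$ is null.

We first show that $g=0$ almost everywhere on $\{\varphi=0\}$. Suppose on
the contrary that $N=\{\varphi=0,\ g\in\ell^2\setminus\{0\}\}$ has positive
measure. The image of $\mu|_N$ by $g$ is a nonzero Borel measure on the
separable metric space $\ell^2\setminus\{0\}$. Let $w\ne0$ be a point of
its support, and let $c$ be given by Proposition~\ref{prop:segment} for
$u=w/\|w\|$. The set
\[
A=\{y\in N:\ \|g(y)-w\|<c\|w\|\}
\]
has positive measure. Take $y$ and $v$ as in that proposition. The set
$\{s:y+sv\in A\}$ is uncountable, so one of its points $s_0$ is not
isolated in it. The differentiable function $s\mapsto\varphi(y+sv)$
vanishes on this set, so its derivative at $s_0$ is zero. But this
derivative equals
\[
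\langle g(y+s_0v),v\rangle\ge\langle w,v\rangle-c\|w\|\|v\|>0,
\]
a contradiction.

This step used only differentiability along $\ell^2$, so it applies to
every iterated partial derivative of $\varphi$. There are countably many
of them. By induction, they all vanish at almost every point of
$\{\varphi=0\}$. If such a point $y$ lies in $S$, all Fr\'echet
derivatives of $v\mapsto\varphi(y+v)$ vanish at $0$. Analyticity on lines
then gives $\varphi=0$ on $y+\ell^2$.

Let $B$ be the Borel set of those $y$ such that $\varphi(y+q)=0$ for all
finitely supported rational sequences $q$. We have just shown that
$\mu(B)\ge\mu(\varphi=0)>0$. By continuity, a point $y\in S$ belongs to
$B$ if and only if $\varphi=0$ on $y+\ell^2$. So Corollary~\ref{cor:01}
applies to $\mathbf 1_B$, and $\mu(B)=1$.
\end{proof}

Part (a) below extends the known tail bounds for ordinary polynomials and
their limits \cite{cw01,ak15}.

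\begin{proposition}
\label{prop:poly}
Let $\varphi$ be a Borel function, polynomial along $\ell^2$ on an
admissible set $S$, of degree at most $d$ with $d\ge1$.
\begin{itemize}
\item[(a)] There is $K>0$ such that
$\mu(|\varphi|>t)\le\exp(-(t/K)^{1/d})$ for all large $t$. In particular,
$\varphi(\cdot+v)$ has moments of all orders for every $v\in\ell^2$.
\item[(b)] If $\int\varphi(y+v)\dd\mu(y)=0$ for every finitely supported
$v$, then $\varphi=0$ almost everywhere.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Put $\alpha=1/(4(d+1))$, and choose $R>0$ with
$\mu(|\varphi|>R)\le\alpha$. Let $t$ be such that $A_1=\{|\varphi|>t\}$ has
measure $e^{-L}$ with $1\le L<\infty$. Apply
Proposition~\ref{prop:coupling} with $A_2=\R^I$, and put $V=Y_1-X$ and
$s_j=2\alpha^2j/(dL)$ for $0\le j\le d$. The law of $X+s_jV$ has relative
entropy at most $s_jL\le2\alpha^2$. By Pinsker's inequality,
$\PP(|\varphi(X+s_jV)|>R)\le2\alpha$.

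Thus, with probability at least $1/2$, we have $|\varphi(X+s_jV)|\le R$ for
all $j$, while $|\varphi(X+V)|>t$. For a regular outcome in this event,
$s\mapsto\varphi(X+sV)$ is a polynomial of degree at most $d$. Lagrange
interpolation at the $s_j$, evaluated at $s=1$, yields
\[
t<(d+1)R\Big(\frac{dL}{2\alpha^2}\Big)^d=:KL^d .
\]
This is the tail bound. The shifted function $\varphi(\cdot+v)$ satisfies
the same hypotheses as $\varphi$.

(b) For finitely supported $v$, consider the finite difference
\[
\Delta_v^d\varphi(y)=\sum_{j=0}^d(-1)^{d-j}\binom dj\varphi(y+jv).
\]
On each coset of $\ell^2$ in $S$ it is constant, equal to $d!$ times the
value at $v$ of the homogeneous part of degree $d$. By
Corollary~\ref{cor:01} it is almost everywhere equal to its mean, which is
$0$. This holds simultaneously for all finitely supported rational $v$,
and these are dense in $\ell^2$. Hence the cosets in $S$ on which
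$\varphi$ has degree at most $d-1$ form an admissible set. Repeating the
argument, we reach an admissible set on whose cosets $\varphi$ is
constant. By Corollary~\ref{cor:01} again, $\varphi$ is almost everywhere
equal to its mean, which is $0$.
\end{proof}

\subsection{Invariances under analytic and polynomial operators}

\begin{proposition}[Main result, nonlinear case]
\label{prop:nonlinear}
Let $Z$ be a centred log-concave field and $\EE$ a path domain. Let
$T:\EE\to\R^D$ be measurable and analytic along $\HH$. The following are
equivalent:
\begin{itemize}
\item[(i)] $Z=T(Z)$ up to a modification;
\item[(ii)] $\PP(T(Z)_x=Z_x)>0$ for each $x\in D$;
\item[(iii)] for each $x\in D$, almost surely, $T(Z+h)_x=Z_x+h(x)$ for all
$h\in\HH$ simultaneously.
\end{itemize}
If $T$ is polynomial along $\HH$, then every $T(Z+h)_x$ has moments of all
orders, and these conditions are also equivalent to
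\begin{itemize}
\item[(iv)] $\E\,T(Z+h)_x=h(x)$ for each $x\in D$ and all
$h\in\operatorname{span}\{k(\cdot,x'):x'\in D\}$.
\end{itemize}
All these equivalences hold for each $x$ separately.
\end{proposition}

\begin{proof}
Fix $x$, and take $\varphi$ and $S$ as in Section~\ref{subsec:coord} for
$F(f)=T(f)(x)-f(x)$. Almost surely, $\xi\in S$ and
$F(Z+h)=\varphi(\xi+\hat h)$ for all $h\in\HH$. The implications
(iii)$\Rightarrow$(i)$\Rightarrow$(ii) are clear, and
(ii)$\Rightarrow$(iii) is Proposition~\ref{prop:zeros}.

In the polynomial case, the moments are finite by
Proposition~\ref{prop:poly}(a). As $Z$ is centred, (iii) implies (iv). For
finitely supported $v$, the function $h=\sum_iv_ie_i$ lies in the span of
the $k(\cdot,x')$ and satisfies $\hat h=v$. So (iv) gives
$\E\varphi(\xi+v)=0$, and (i) follows from
Proposition~\ref{prop:poly}(b).
\end{proof}

For linear $T$, condition (iv) reads $b+T(h)=h$, which is condition (ii)
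of Proposition~\ref{prop:linear}. The next two examples show that the
hypotheses and the form of (iv) are needed.

\begin{example}
Let $D$ be a single point and $Z$ uniform on $[-1,1]$, so that $\HH=\R$.
Let $\chi$ be a smooth function whose zero set is $[-1,1]$. Then
$T(f)=f+\chi(f)$ satisfies (i) but not (iii), so smoothness cannot replace
analyticity. The analytic operator $T(f)=f+\sin(\pi f)$ satisfies (iv) but
not (i), so (iv) does not extend to analytic operators.
\end{example}

\begin{example}
Let $Z$ be Brownian motion on $[0,1]$. Let $\EE$ be the set of continuous
functions $f$ whose quadratic variation $[f]$ along the dyadic partitions
exists and is finite. After a null set of paths is discarded, $\EE$ is a
path domain, and $[f+h]=[f]$ for $h\in\HH$. The operator $T(f)=f+[f]-1$ is
polynomial along $\HH$ and fixes almost every path, although $T(h)=h-1$ on
$\HH$. So $\E\,T(Z+h)$ cannot be replaced by $T(h)$ in (iv).
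\end{example}

\subsection{Measurable polynomials are limits of ordinary ones}

The statement $T(Z)_x-b(x)\in\LL(Z)$ has an analogue in every degree. Call
a function on a vector space an \emph{algebraic polynomial} of degree at
most $d$ if its restriction to each finite-dimensional subspace is a
polynomial of degree at most $d$.

\begin{proposition}
\label{prop:chaos}
Let $\EE$ be a vector space containing the paths of $Z$ and $\HH$, and let
$F:\EE\to\R$ be a measurable algebraic polynomial of degree at most $d$.
Then $F$ is polynomial along $\HH$, and $F(Z)$ is a limit in $L^2(\PP)$ of
polynomials of degree at most $d$ in finitely many of the $Z_x$.
\end{proposition}

\begin{proof}
In coordinates, $S$ is a vector space on which $\varphi$ is an algebraic
polynomial. A Borel algebraic polynomial on $\ell^2$ is continuous. Indeed,
its symmetric multilinear forms are Borel by polarization, separately
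continuous by Banach's theorem, and jointly continuous by uniform
boundedness. Applied to $v\mapsto\varphi(y+v)$, this proves the first
claim.

For $0\le j\le d$ and $y,y^1,\dots,y^j\in S$, let
\[
B_j(y;y^1,\dots,y^j)=\partial_{t_1}\cdots\partial_{t_j}
\varphi(y+t_1y^1+\dots+t_jy^j)\big|_{t=0}.
\]
By interpolation, this is a fixed linear combination of the values at
$t\in\{0,\dots,d\}^j$. That formula extends $B_j$ to a Borel function on
$(\R^I)^{j+1}$. On $S^{j+1}$ it is an algebraic polynomial, linear in each
of $y^1,\dots,y^j$.

Let $\xi^1,\dots,\xi^j$ be independent copies of $\xi$, independent of it.
The law $\mu^{\otimes(j+1)}$ has isotropic log-concave marginals. The set
$S^{j+1}$ is admissible for it, since it contains
$(\xi,\xi^1,\dots,\xi^j)$ almost surely. So $B_j(\xi;\xi^1,\dots,\xi^j)$ is
square-integrable by Proposition~\ref{prop:poly}(a). The proof of
\eqref{eq:coordlin} applies to any Borel function that is linear on $S$.
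Using it in each of the last $j$ variables in turn, with Fubini's theorem,
we get
\[
\E\big[B_j(\xi;\xi^1,\dots,\xi^j)\,\xi^1_{i_1}\cdots\xi^j_{i_j}\big]
=\E B_j(\xi;\delta_{i_1},\dots,\delta_{i_j})=:Q_j(i_1,\dots,i_j).
\]
The products $\xi^1_{i_1}\cdots\xi^j_{i_j}$ are orthonormal. By Bessel's
inequality, the symmetric tensor $Q_j$ belongs to $\ell^2(I^j)$. By
Taylor's formula, for finitely supported $v$,
\begin{equation}
\label{eq:mean}
\E\varphi(\xi+v)=\sum_{j=0}^d\frac1{j!}\langle Q_j,v^{\otimes j}\rangle .
\end{equation}

Consider polynomials $p$ of degree at most $d$ in the first $n$
coordinates. The map $p\mapsto(\E\nabla^jp(\xi))_{j\le d}$ is injective,
as one sees from the highest nonzero derivative. By counting dimensions,
it is onto the families of symmetric tensors on $\R^n$. Let $p_n$ be the
polynomial for which $\E\nabla^jp_n(\xi)$ is the truncation of $Q_j$ to
$\{1,\dots,n\}^j$, for each $j\le d$. (For finite $I$, put $p_n=p_{|I|}$
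when $n>|I|$.) Applying (K) repeatedly to the derivatives of a polynomial
$q$ of degree at most $d$ gives
\[
\E\|\nabla^jq(\xi)\|^2\le\sum_{l=j}^dC^{\,l-j}\|\E\nabla^lq(\xi)\|^2 .
\]
With $q=p_m-p_n$, we see that $\nabla^jp_n(\xi)$ converges in
$L^2(\PP;\ell^2(I^j))$ for each $j\le d$, to a limit with mean $Q_j$.

Pass to a subsequence along which these convergences hold almost surely.
Let $S'$ be the Borel set of those $y$ at which every $\nabla^jp_n(y)$
converges in $\ell^2(I^j)$. By Taylor's formula, $S'+\ell^2=S'$, and
$\psi=\lim p_n$ is polynomial along $\ell^2$ on $S'$. Extend $\psi$ by
$0$. The same formula shows that $\E\psi(\xi+v)$ equals the right-hand
side of \eqref{eq:mean}. Proposition~\ref{prop:poly}(b), applied to
$\varphi-\psi$ on $S\cap S'$, gives $\varphi=\psi$ almost everywhere. Thus
$p_n(\xi)\to F(Z)$ in $L^2(\PP)$.
\end{proof}

For such polynomials there is also an obstruction to invariance that
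involves the kernel alone.

\begin{corollary}
Let $\EE$ be as in Proposition~\ref{prop:chaos}. Let each
$f\mapsto T(f)(x)$ be a measurable algebraic polynomial of degree at most
$d$, where $d\ge2$, with homogeneous part $T_d(f)(x)$ of degree $d$. If
$Z=T(Z)$ up to a modification, then $T_d$ vanishes on $\HH$.
\end{corollary}

\begin{proof}
Fix $x$. By Propositions~\ref{prop:chaos} and~\ref{prop:nonlinear}, some
path $f$ satisfies $T(f+th)(x)=f(x)+th(x)$ for all $t\in\R$ and $h\in\HH$.
The coefficient of $t^d$ is $T_d(h)(x)$ on the left and $0$ on the right.
\end{proof}

\section{Applications in regression with log-concave priors}
\label{sec:reg}

With a Gaussian prior and exact point observations, the posterior mean is
a finite combination of kernel sections, and so it inherits their
invariances \cite[Prop.~8]{grd13}. With a non-Gaussian prior it is an
integral of paths. Example~\ref{ex:step} shows that such an integral can
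lose an invariance shared by all the paths. For log-concave priors this
does not happen.

Let the posterior be $\mathbb Q=\rho\,\PP$, where the normalised likelihood
$\rho$ is bounded. This covers any finite set of observations with
additive noise of bounded density, as well as classification data. The
likelihood need not be log-concave. Write $m$ and $c$ for the mean and the
covariance kernel of $Z$ under $\mathbb Q$.

\begin{proposition}
Let $Z$ be a centred log-concave field.
\begin{itemize}
\item[(i)] For $T$ and $b$ as in Proposition~\ref{prop:linear},
\[
\E_{\mathbb Q}T(Z)_x=T(m)(x)+b(x),\qquad
\cov_{\mathbb Q}(T(Z)_x,Z_{x'})=T(c(\cdot,x'))(x).
\]
\item[(ii)] If moreover $T$ fixes every $k(\cdot,x')$, or if $Z=T(Z)$ up
to a modification, then $T$ fixes $m$ and every $c(\cdot,x')$.
\item[(iii)] For $T$ as in Proposition~\ref{prop:nonlinear}, $Z=T(Z)$ up to
a modification under $\mathbb Q$ if and only if this holds under $\PP$.
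\end{itemize}
\end{proposition}

\begin{proof}
For $Y\in L^2(\PP)$, the function $h_Y(x)=\E[YZ_x]$ is the image by
$\Psi^{-1}$ of the projection of $Y$ on $\LL(Z)$. So $h_Y\in\HH$, and
\eqref{eq:repr} gives $T(h_Y)(x)=\E[Y(T(Z)_x-b(x))]$. We have $m=h_\rho$,
and $c(\cdot,x')=h_Y$ for the centred variable $Y=\rho\,(Z_{x'}-m(x'))$.
This proves (i). Under either assumption of (ii), $r_x=k(\cdot,x)$ for all
$x$, so $T$ fixes all of $\HH$. For (iii), an event of $\PP$-probability
$1$ has $\mathbb Q$-probability $1$. Conversely, an event of
$\mathbb Q$-probability $1$ has positive $\PP$-probability, which suffices
by Proposition~\ref{prop:nonlinear}.
\end{proof}

In particular, noisy data can never create an exact analytic invariance.
It has to be built into the prior.

\section{Concluding remarks and perspectives}
\label{sec:concl}

For log-concave fields, the kernel criterion of \cite{grd13} holds for
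every measurable linear operator that is defined on the paths and on $\HH$
and has a centred image. The membership $T(Z)_x\in\LL(Z)$ and the identity
$\mathcal T=T|_\HH$ no longer have to be checked case by case. The same
coupling gives invariance criteria for analytic and polynomial operators,
and it identifies measurable polynomials with limits of ordinary ones.

\medskip

Two facts that hold for Gaussian fields are not proved here. First, we
assume that the domain of $T$ is stable under $\HH$. This is automatic in
the spaces of Remark~\ref{rk:domain}, but we do not know whether every
Borel vector space of full log-concave measure contains the RKHS. Second,
for a non-symmetric field, we do not know whether the mean $b$ in
Proposition~\ref{prop:linear} can be nonzero. If it cannot, the condition
$b=0$ may be deleted from that statement.

\begin{thebibliography}{99}

\bibitem{grd13} D.~Ginsbourger, O.~Roustant, N.~Durrande, Invariances of
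random fields paths, with applications in Gaussian process regression,
arXiv:1308.1359 (2013).

\bibitem{grd16} D.~Ginsbourger, O.~Roustant, N.~Durrande, On degeneracy and
invariances of random fields paths with applications in Gaussian process
modelling, J. Statist. Plann. Inference 170 (2016) 117--128.

\bibitem{bog98} V.~I. Bogachev, Gaussian Measures, American Mathematical
Society, 1998.

\bibitem{hnr23} I.~Henderson, P.~Noble, O.~Roustant, Characterization of the
second order random fields subject to linear distributional PDE
constraints, Bernoulli 29 (2023); arXiv:2301.06895.

\bibitem{ms24} T.~Matsumoto, T.~J. Sullivan, Images of Gaussian and other
stochastic processes under closed, densely-defined, unbounded linear
operators, arXiv:2305.03594 (2023).

\bibitem{lss09} M.~Lassas, E.~Saksman, S.~Siltanen,
Discretization-invariant Bayesian inversion and Besov space priors,
Inverse Probl. Imaging 3 (2009) 87--122.

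\bibitem{bor74} C.~Borell, Convex measures on locally convex spaces, Ark.
Mat. 12 (1974) 239--252.

\bibitem{cw01} A.~Carbery, J.~Wright, Distributional and $L^q$ norm
inequalities for polynomials over convex bodies in $\R^n$, Math. Res.
Lett. 8 (2001) 233--248.

\bibitem{ak15} L.~M. Arutyunyan, E.~D. Kosov, Estimates for integral norms
of polynomials on spaces with convex measures, Sb. Math. 206 (2015)
1030--1048.

\bibitem{bog16} V.~I. Bogachev, Distributions of polynomials on
multidimensional and infinite-dimensional spaces with measures, Russian
Math. Surveys 71 (2016) 703--749.

\bibitem{agss26} L.~Ambrosio, L.~Gennaioli, G.~Savar\'e, A.~Shaposhnikov,
Closability of Dirichlet forms and Rademacher's theorem for log-concave
measures in Banach spaces, arXiv:2612.16454 (2026).

\bibitem{bkl26} P.~Bizeul, B.~Klartag, J.~Lehec, Presenting a proof of the
Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474 (2026).

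\bibitem{sz26} Song, Zhang, An $O(1)$ bound for the KLS constant,
arXiv:2610.01447 (2026).

\bibitem{bk26} K.~Balasubramanian, S.~Kasiviswanathan, A dimension-free
bound on the Poincar\'e constant of isotropic log-concave measures,
arXiv:2610.07728 (2026).

\bibitem{phe01} R.~R. Phelps, Lectures on Choquet's Theorem, 2nd ed.,
Springer, 2001.

\bibitem{pey18} R.~Peyre, Comparison between $W_2$ distance and
$\dot H^{-1}$ norm, and localization of Wasserstein distance, ESAIM
Control Optim. Calc. Var. 24 (2018) 1489--1501.

\bibitem{ags08} L.~Ambrosio, N.~Gigli, G.~Savar\'e, Gradient Flows in Metric
Spaces and in the Space of Probability Measures, 2nd ed., Birkh\"auser,
2008.

\bibitem{mcc97} R.~J. McCann, A convexity principle for interacting gases,
Adv. Math. 128 (1997) 153--179.

\end{thebibliography}
\end{document}
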